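# Optimal Rule Extraction from Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an algorithm that turns a linear classifier in $n$ features into at most $t$ non-overlapping axis-parallel rules, in time polynomial in $n$ and $t$. In the worst case, the rules leave uncovered a fraction $(1+o(1))\big(1-\exp(-\tfrac{en}{2}t^{-1/(n-1)})\big)$ of the class region, where $o(1)\to0$ as $n\to\infty$, uniformly in $t$. We prove that no method producing non-overlapping rules improves this, even in the constant $e/2$. The algorithm is also nearly optimal for each individual classifier and each $t$, provided that the opposite class fills a fixed fraction of the domain. Its uncovered volume is then within a dimension-free factor of the best possible, and the factor tends to 1 as the number of features used grows.

**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

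**General Terms:** Algorithms, Theory

**Keywords:** Rule extraction, linear classifiers, disjoint boxes, lower bounds.

## 1. INTRODUCTION

A linear classifier, such as a linear support vector machine, compares a weighted sum with a threshold. One way to explain its decisions is to fill each class region with disjoint axis-parallel boxes, each of which reads as a rule. Finitely many boxes cannot fill a region with an oblique boundary, so the basic question is how much of the region $t$ rules can cover.

Fung, Sandilya and Rao [5] extract a box of maximum volume and recurse on the remainder. With $\alpha=n!/n^n$, their theorem bounds the uncovered fraction by $(1-\alpha)^{\log_n t-1}$. This is a negative power of $t$ whose exponent is exponentially small in $n$. They also cover all points of relative margin $\delta$ with $n^{1+\log_{1-1/n}\delta}$ rules, which is roughly $\delta^{-n\ln n}$. Bemporad et al. [1] study box approximations of general polytopes. In the plane, equal spacing is known to be optimal for the related hypervolume problem (see [4]). For fixed $n$, the exponent $1/(n-1)$ is familiar from grid arguments, as in Cook and Calder [2, Lemma 4.2]. Recently Garrido-Merchán [6] obtained disagreement $O(1/B)$ for rule lists at resolution $B$, and a lower bound of $\Omega(B^{n-1})$ rules by counting the grid cells that meet an oblique boundary.

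We determine the worst-case optimum over *arbitrary* disjoint rule sets, including its dependence on $n$ and its leading constant, simultaneously for all $t$ (Theorem 1). It is attained by a new algorithm, which also reduces the margin bound to $2(e+e/\delta)^{n-1}$. We then compare this algorithm with the best rule set for the given classifier and budget (Theorem 2). The main difficulty is the lower bound, since competing rules may have unrelated shapes and need not come from a grid or a decision tree.

Section 2 explains why such guarantees are useful. Section 3 puts the classifier in normal form, and Section 4 presents the algorithm. Section 5 contains the proofs, Section 6 compares the bounds numerically, and Section 7 lists open questions.

Our notation is as follows. The sum of the components of a vector $x$ is $S(x)$. We put $d=n-1$ and $\bar x=(x_1,\dots,x_d)$, and a bar over a set denotes the corresponding projection. The volume of $B$ is $|B|$, and $\operatorname{avg}_B\psi$ is the mean of $\psi$ on $B$. The letter $e$ is Euler's number. Constants written $C$, $C_i$, $c_0$ or $O(\cdot)$ are absolute from here on. The function $\phi(y)=\int_0^1e^{-uy}du$ satisfies
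$$\frac1{1+y}\le\phi(y)\le\min\Big\{\frac1{1+y/2},\frac1y\Big\}\qquad(y>0).\tag{1}$$

## 2. PRACTICAL RELEVANCE

In the medical setting that motivates [5], rules are meant to be read by physicians, so their number is the scarce resource. If a rule set leaves much of a class unexplained, the fault may lie with the extraction method or with the classifier. A worst-case upper bound cannot tell these cases apart. A comparison with the best rule set for the same classifier can, because it limits what any other extraction method could gain.

## 3. HYPERPLANE CLASSIFIERS: A NORMAL FORM

Consider one class of a linear classifier on a box. We drop features of zero weight, and reflect, translate, rescale and reorder the others. The domain and the class region become
$$Q=\prod_{i=1}^n[0,w_i],\qquad K=\{x\in Q:S(x)<\gamma\},\qquad 0<w_1\le\dots\le w_n.$$
We exclude trivial cases by assuming $n\ge2$ and $0<\gamma<S(w)$. Put
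$$\beta=1-|K|/|Q|,\qquad \kappa=1+\ln(1/\beta).$$
Thus $\beta\ge1/2$ when $K$ is the smaller class. Replacing each $w_i$ by $\min(w_i,2\gamma)$ does not change $K$, and if it changes $Q$ then the new $\beta$ is at least $1/2$. We therefore assume $w_n\le2\gamma$. The *simplex* is the case $w_1=\dots=w_n=\gamma=1$.

A *rule* is a product of intervals contained in $K$. Unlike [5], we do not require a vertex on the hyperplane. Let $E^*(t)$ be the infimum of the fraction of $K$ left uncovered by at most $t$ disjoint rules. Let $E^\circ(t)\le E^*(t)$ be the same infimum when overlaps are allowed.

The *depth* of $x$ is $\gamma-S(x)$, and its *relative margin* is its depth divided by $\gamma$. Define
$$V(y)=|\{x\in Q:S(x)<y\}|,\qquad P(y)=|\{\bar x\in\bar Q:S(\bar x)<y\}|,\qquad A(y)=V'(y).$$
Then
$$V(y)=\int_0^{w_n}P(y-u)\,du,\qquad A(y)=P(y)-P(y-w_n).\tag{2}$$
Without an argument, $V,P,A$ denote the values at $\gamma$. We put $\rho=A/V$. The points of $K$ of depth at most $s$ have volume $L(s)=V-V(\gamma-s)$.

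We use two standard facts.

- By Prékopa's theorem [12], the density, distribution function and tail function of a sum of independent uniform variables are log-concave. Hence so are $A(y)$, $V(y)$, $P(y)$ and $|Q|-V(y)$.
- By Hoeffding's inequalities [9], a sum $X$ of independent variables with ranges of lengths $c_i$ satisfies $\mathbb E e^{\theta(X-\mathbb EX)}\le e^{\theta^2\sum c_i^2/8}$ and $\Pr(X-\mathbb EX\ge u)\le e^{-2u^2/\sum c_i^2}$ for $u\ge0$.

## 4. RULE EXTRACTION UNDER A BUDGET

### 4.1 Column Rules

A *grid* is a vector $k$ of $d$ positive integers. It divides $[0,w_i]$ into $k_i$ intervals of length $h_i=w_i/k_i$, half-open except for the last. This divides $\bar Q$ into cells. Put
$$H=\sum_{i\le d}h_i,\qquad v=\prod_{i\le d}h_i,\qquad T(k)=P/v.$$
Each cell whose upper corner $u$ has $S(u)<\gamma$ gives the *column rule*
$$(\bar x\text{ lies in the cell})\ \wedge\ (0\le x_n\le w_n)\ \wedge\ (x_n<\gamma-S(u)).$$
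These rules are disjoint. Their cells lie in $\bar K$, so their number $N(k)$ is at most $T(k)$.

Let $R(\bar x)=S(u-\bar x)\in[0,H]$, where $u$ is the upper corner of the cell containing $\bar x$. A point $x\in K$ is covered exactly when its depth exceeds $R(\bar x)$.

### 4.2 The Balance Criterion

A grid is *balanced at level* $h\in(0,w_d]$ if it minimizes $\ln T(k)+H/h$ among all grids. This means that each $k_i$ minimizes $\ln j+w_i/(jh)$ over positive integers $j$. Put $\lambda_0=0$ and $\lambda_j=j(j+1)\ln(1+1/j)\in(j,j+1)$. Comparing consecutive values of $j$ shows that balance is equivalent to
$$\lambda_{k_i-1}\le w_i/h\le\lambda_{k_i}\qquad(i\le d).\tag{3}$$
The *effective dimension* at level $h$ is
$$m=\sum_{i\le d}m_i\in[1,d],\qquad m_i=\min(1,w_i/h).$$
If $k_i\ge2$, then (3) gives $w_i>h$ and $m_i=1$. So $m$ is at least the number of features that the grid cuts. Also by (3),
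$$m_ih/2\le h_i\le2m_ih,\qquad mh/2\le H\le2mh.\tag{4}$$

We pass through the balanced grids by marginal analysis [3]. Allocating resolution among features in this Lagrangian way is standard in quantization; see [11].

**ALGORITHM 4.1. ExtractColumns$(w,\gamma,t)$.**

1. Set $k=(1,\dots,1)$.
2. Choose $j\le d$ maximizing $w_j/\lambda_{k_j}$, and let $h$ be the maximum.
3. Let $k^+$ be $k$ with $k_j$ increased by one. If $N(k^+)\le t$, set $k\leftarrow k^+$ and return to step 2.
4. Output the column rules of $k$.

We write $E(t)$ for the fraction of $K$ that the output leaves uncovered.

## 5. ALGORITHM CONVERGENCE AND OPTIMALITY

We first bound what the algorithm leaves uncovered, and then bound what any other rules can cover.

**Lemma 1.** For $y,s>0$:

(a) $P(y+s)/P(y)\le V(y+s)/V(y)\le e^{sA(y)/V(y)}$.

(b) $L(s)\ge V(1-e^{-\rho s})\ge\frac12\min(V,As)$.

(c) $L(s)\le As/\beta$, and $P\le3mA/\beta$ at every level.

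(d) $L(s)/s^\kappa$ is nonincreasing.

**Proof.** By log-concavity, $P(y-u)/P(y)$ is nondecreasing in $y$ for each $u\ge0$. By (2), so is $V(y)/P(y)$. This gives the first inequality in (a). The second, and (b), follow by bounding $\ln V(\cdot)$ by a tangent line.

Log-concavity of $|Q|-V(y)$ makes $A(y)/(|Q|-V(y))$ nondecreasing. Hence $A(y)\le A/\beta$ for $y\le\gamma$, and so $L(s)\le As/\beta$. Since $h\le w_n$, we have $w_i\le m_iw_n$ for $i\le d$, and thus $\gamma<(m+1)w_n$. The sum $P=\sum_{j\ge0}A(\gamma-jw_n)$ therefore has at most $m+2\le3m$ nonzero terms. This proves (c).

For $s<\gamma$ and $0\le u\le1$,
$$A(\gamma-us)\ge A^{1-u}A(\gamma-s)^u\ge\beta^{1-u}L'(s).$$
Integrating over $u$ and using (1) gives $L(s)\ge sL'(s)/\kappa$. Since $L$ is constant for $s\ge\gamma$, (d) follows. ∎

**Lemma 2.** The algorithm outputs at most $t$ rules after $O(n^2t(n+t))$ real-number operations. Its final grid is balanced at the final level $h$, and $t<2T(k)$. Moreover, if $b>0$ and the grid $\tilde k_i=\lceil w_i/b\rceil$ satisfies $2T(\tilde k)\le t$, then the final grid satisfies
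$$H<db,\qquad \max_ih_i\le4b.$$

**Proof.** Initially $N(k)\le1$, and step 3 preserves $N(k)\le t$. The values of $h$ are nonincreasing. If $k_i\ge2$, then $w_i/\lambda_{k_i-1}$ was an earlier value of $h$. Hence (3) holds after every execution of step 2.

If $H\ge\gamma/2$, then (3), (4) and $w_i\le2\gamma$ give $k_i\le8d+1$. If $H<\gamma/2$, the first $\lfloor k_i/4\rfloor+1$ cells along axis $i$ all give rules, so $k_i\le4t$. There are thus $O(n(n+t))$ iterations. To test $N(k^+)\le t$, enumerate cells depth first, abandon a prefix when its lowest completion gives no rule, and stop after $t+1$ rules. This costs $O(nt)$.

At termination, $t<N(k^+)\le T(k^+)\le2T(k)$. If $2T(\tilde k)\le t$, then $T(\tilde k)<T(k)$. Balance forces $H$ to be smaller than the corresponding sum for $\tilde k$, which is at most $db$. Also, $k_i>\tilde k_i$ for some $i$. For that index, $h/2\le h_i\le b$. By (4), every $h_j$ is at most $2h\le4b$. ∎

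**Lemma 3.** Let $y,b>0$ and $\mu=P(y)/V(y)$. Then
$$P(y)\prod_{i\le d}\frac{\lceil w_i/b\rceil}{w_i}\le\frac1\alpha\Big(1+\frac1{\mu b}\Big)^d.$$

**Proof.** Let $P_i$ be the $d$-dimensional volume of the face $x_i=0$ of $K_y=\{x\in Q:S(x)<y\}$. We use Meyer's argument [10]. For $x\in K_y$, the pyramids with apex $x$ over these faces have disjoint interiors, so $\sum_i x_iP_i\le nV(y)$. Hence $K_y$ lies in a simplex of volume $(nV(y))^n/(n!\prod_iP_i)$. This gives $\alpha\prod_iP_i\le V(y)^d$.

Now $P_n=P(y)$. For $i\le d$ we have $P_i\ge V(y)/w_i$, and also $P_i\ge P(y)$ because $w_n\ge w_i$. Therefore
$$\alpha P(y)\prod_{i\le d}\max(\mu,1/w_i)\le1.$$
Finally, $\lceil w_i/b\rceil/w_i\le1/w_i+1/b\le(1+1/(\mu b))\max(\mu,1/w_i)$. ∎

**Lemma 4.** The volume $U$ left uncovered by the column rules of any grid satisfies $U\le L(H)$ and $U\le PH/2$. For $s\ge H/2$, it also satisfies
$$U\le L(s)+H\,P(\gamma-s+H)\exp\Big(-\frac{2(s-H/2)^2}{\sum_ih_i^2}\Big).\tag{5}$$

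**Proof.** Uncovered points have depth at most $R\le H$, which gives the first bound.

Fix a cell with lower corner $l$ and $S(l)<\gamma$. For $\bar x$ uniform in the cell, let $X=S(\bar x-l)$ have distribution function $G$. The uncovered length above $\bar x$ is at most $(y-X)_+$, where $y=\min(H,\gamma-S(l))$. By log-concavity,
$$\frac{\mathbb E(y-X)_+}{G(y)}=\int_0^\infty\frac{G(y-u)}{G(y)}\,du$$
is nondecreasing in $y$. It equals $H/2$ at $y=H$. The cell thus contributes at most $vG(y)H/2$ to $U$. Since $vG(y)$ is the volume of its intersection with $\bar K$, summing gives $U\le PH/2$.

An uncovered point of depth greater than $s$ has $R(\bar x)>s$ and $S(\bar x)<\gamma-s$. The cells containing such $\bar x$ have total volume at most $P(\gamma-s+H)$. In each of them, $R$ is a sum of independent uniform variables on the intervals $[0,h_i]$. The uncovered length above any $\bar x$ is at most $H$, so Hoeffding's inequality gives (5). ∎

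We turn to lower bounds. Let $g(a)=a-1-\ln a\ge0$. An interval of length $h$ minimizes the cost $g(|I|/h)$, whereas a grid must use a length that divides $w_i$. The next lemma cancels this apparent advantage by a correction of mean zero.

**Lemma 5.** Let $k$ be balanced at level $h$. For each $i\le d$ there is a measurable $\psi_i:[0,w_i]\to[-2,2]$, with mean zero on each grid interval, such that
$$g(|I|/h)+\operatorname{avg}_I\psi_i\ge g(h_i/h)\tag{6}$$
for every interval $I\subseteq[0,w_i]$ of positive length. If $w_i\le h$, then $\psi_i=0$.

**Proof.** Rescale so that $h=1$, and write $\ell=w_i$. If $\ell\le1$, then $h_i=\ell$ and $g$ decreases on $(0,\ell]$, so $\psi_i=0$ works. Assume $\ell>1$.

Let $r(\sigma)=\min_{j\ge1}g(\sigma/j)$, with $j$ an integer. By balance and (4), $r(\ell)=g(h_i)\le1$. Positive numbers $a_j$ with sum $\sigma$ satisfy
$$\sum_ja_jg(a_j)\ge\sigma r(\sigma).\tag{7}$$
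This is a form of an entropy inequality of Harremoës and Topsøe [8]; see also [7]. To prove it, put $f(a)=ag(a)$ and $f(0)=0$, and minimize $\sum f(a_j)$ over nonnegative lists of fixed length and sum. Suppose a minimizer has unequal positive entries $a,b$. Then $f'(a)=f'(b)$, so
$$2=\frac{\ln a-\ln b}{a-b}<\frac12\Big(\frac1a+\frac1b\Big),$$
by strict convexity of $1/x$. Hence $f''(a)+f''(b)=4-1/a-1/b<0$, contradicting minimality. All positive entries are therefore equal, and (7) follows.

On $(\lambda_{j-1},\lambda_j)$ we have $|r'(\sigma)|=|\sigma-j|/(j\sigma)\le1/\sigma$. For $\sigma\le2\ell$, it follows that
$$\sigma(r(\ell)-r(\sigma))\le\sigma|\ln(\sigma/\ell)|\le2|\sigma-\ell|.$$
For $\sigma>2\ell$, the left side is at most $\sigma\le2(\sigma-\ell)$. Together with (7), this gives
$$\sum_ja_j\big(g(a_j)-r(\ell)\big)\ge-2\Big|\ell-\sum_ja_j\Big|.\tag{8}$$

Define
$$F(x)=\inf\Big\{\sum_ja_j\big(g(a_j)-r(\ell)\big)+2\Big|x-\sum_ja_j\Big|\Big\},$$
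where the infimum is over finite, possibly empty, lists of positive numbers. Since $g-r(\ell)\ge-1$, we have $F(0)=0$. Hence $F$ is finite and 2-Lipschitz. By (8), $F(\ell)\ge0$. Appending $a$ to a list shows that
$$F(x+a)\le F(x)+a\big(g(a)-r(\ell)\big).$$
Thus $\psi_i=-F'$, defined almost everywhere, satisfies (6). By (6), its integral over each grid interval is nonnegative. These integrals sum to $-F(\ell)\le0$, so they all vanish. ∎

**Lemma 6.** There is a constant $c_0\in(0,1/8]$ with the following property. Let $k$ be balanced at level $h$, with $m\ge8$. Let $0<\eta\le1/2$ and $s=(1-\eta)H/2$. Among the points of depth at most $s$, any family of at most $2T(k)$ disjoint rules covers volume at most
$$5msP\exp(\rho H-c_0\eta^2m).$$

**Proof.** We first modify (6). Put $C_0=(8e^4)^2/2$. For $0<\tau\le1/2$ and $a=|I|/h$, we claim that
$$\tau^{-1}\ln(1+\tau a)+\ln(h_i/|I|)+\operatorname{avg}_I\psi_i\ge h_i/h-C_0\tau m_i.\tag{9}$$
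If $a\le8e^4$, then $a^2\le2C_0m_i$, because $a\le m_i$ when $m_i<1$. In this case (9) follows from (6) and $\ln(1+z)\ge z-z^2/2$. If $a>8e^4$, then $m_i=1$ and $\tau^{-1}\ln(1+\tau a)\ge2\ln(1+a/2)\ge\ln(a^2/4)$. By (4), the left side of (9) is then at least $\ln(a/8)-2\ge2\ge h_i/h$.

Next we trim the rules. Discard those of volume zero and those with no point of depth at most $s$. A rule with upper corner $u$ has $S(u)\le\gamma$, so its points $x$ of depth at most $s$ satisfy $S(u-x)\le s$. We may therefore shorten every side to length at most $s$, keeping $u$ fixed. By (4), $s\ge mh/8\ge h$. Every point of a trimmed rule thus has depth at most
$$2s+\sum_{i\le d}\min(w_i,s)\le(m+2)s\le3ms.\tag{10}$$

Let $B=\prod_iI_i$ be a trimmed rule, and let $B_s$ be its part of depth at most $s$. Put $\psi(x)=\sum_{i\le d}\psi_i(x_i)$. Apply Markov's inequality to $\exp(-2\tau S(\bar u-\bar x)/h)$, and then use (1) and (9). This gives
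$$|B_s|\le|B|e^{2\tau s/h}\prod_{i\le d}\Big(1+\frac{\tau|I_i|}h\Big)^{-1}\le\Gamma\,|B|\Big(\frac v{|\bar B|}\Big)^{\tau}e^{\tau\operatorname{avg}_B\psi},$$
where $\Gamma=\exp(-\tau\eta H/h+C_0\tau^2m)$. Put $\theta=\tau/(1-\tau)\le2\tau$. Using $X^\tau Y^{1-\tau}\le X+Y$, the bound $|B|\le s|\bar B|$, and Jensen's inequality, we obtain
$$|B_s|\le\Gamma\Big(sv+\int_Be^{\theta\psi}\Big).\tag{11}$$

We now sum (11) over the rules. The terms $sv$ total at most $2sP$. By disjointness and (10), the integrals total at most $3ms\int_{\bar K}e^{\theta\psi}$. On each grid cell, $\psi$ is a sum of at most $m$ independent variables of mean zero with values in $[-2,2]$. So $e^{\theta\psi}$ has mean at most $e^{8\tau^2m}$ there. By Lemma 1(a), the cells meeting $\bar K$ have total volume at most $P(\gamma+H)\le Pe^{\rho H}$. With $C_1=C_0+8$ and $H/h\ge m/2$, we conclude that
$$\sum_B|B_s|\le5msP\exp\big(\rho H-\tau\eta m/2+C_1\tau^2m\big).$$
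Take $\tau=\eta/(4C_1)$ and $c_0=1/(16C_1)$. ∎

From now on, let
$$\eta=\eta(m)=\sqrt{\frac{20\ln(3m/\beta)}{c_0m}}.$$
This decreases for $m\ge1$ and is at least $1/m$. The condition $\eta\le1/2$ implies $m\ge8$.

**Lemma 7.** Let $k$ be balanced at level $h$, with $\eta\le1/2$ and $\rho mh\le8\ln m$. Put $s_\pm=(1\pm\eta)H/2$. Then, for $t\le2T(k)$,
$$VE^*(t)\ge(1-\eta)L(s_-),\qquad U\le L(s_+)+\eta L(s_-).$$

**Proof.** Let $D=5mHP\exp(\rho H-c_0\eta^2m)$. Lemma 6 gives $VE^*(t)\ge L(s_-)-D$. Since $\sum h_i^2\le2hH$, the exponential factor in (5) at $s=s_+$ is at most $e^{-\eta^2m/8}$. With Lemma 1(a), this gives $U\le L(s_+)+D$.

By (4), $\rho H\le16\ln m$. Lemma 1(b) and (c) then give
$$L(s_-)\ge\frac{AH}{32m}\ge\frac{\beta PH}{96m^2}.$$
Therefore $D/L(s_-)\le480\,m^{19}\beta^{-1}(3m/\beta)^{-20}\le1/m\le\eta$. ∎

**Theorem 1 (optimal convergence).** Let $n\ge2$ and $t\ge1$, and put
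$$\xi=\frac{en}2\,t^{-1/(n-1)},\qquad\zeta=\sqrt{\frac{\ln n}n}.$$

(a) Every classifier satisfies
$$E(t)\le\frac{n+1}2\Big(\frac2{\alpha t}\Big)^{1/(n-1)}\le5n\,t^{-1/(n-1)}.$$
The simplex satisfies $E^\circ(t)\ge\frac18\min(1,n\,t^{-1/(n-1)})$.

(b) With suprema taken over all classifiers in $n$ features,
$$(1-C\zeta)(1-e^{-\xi})\le\sup E^*(t)\le\sup E(t)\le(1+C\zeta)(1-e^{-\xi}).$$

(c) Let $0<\delta<1$. If $t\ge2(e+e/\delta)^{n-1}$, the algorithm covers every point of relative margin at least $\delta$. For the simplex, every rule set with this property has at least $(1/\delta-1)^{n-1}$ rules.

**Proof.** (a) Let $\varepsilon$ be the first upper bound; we may assume $\varepsilon<1$. Put $\mu=P/V$ and $b=2\varepsilon/(d\mu)$. By Lemma 3, the grid $\tilde k$ of Lemma 2 satisfies
$$2T(\tilde k)\le\frac2\alpha\Big(1+\frac d{2\varepsilon}\Big)^d\le\frac2\alpha\Big(\frac{n+1}{2\varepsilon}\Big)^d=t.$$
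Lemmas 2 and 4 give $E(t)\le\mu H/2\le\varepsilon$. The second upper bound follows from $\alpha^{-1}\le e^d$.

The simplex has $V=1/n!$, $P=A=1/d!$ and $\rho=n$. Take $s=\min(1/n,t^{-1/d}/2)$, so that $L(s)/V\ge ns/2$. One rule covers volume at most $s^n/n!$ at depth at most $s$. Hence $E^\circ(t)\ge ns/2-ts^n\ge ns/4$.

(b) For bounded $n$, the claim follows from (a) by enlarging $C$. So let $n$ be large.

The upper bound is trivial if $\xi\ge\frac12\ln n$. Otherwise, put $\nu=5\zeta$ and $z=(1+2\nu)\xi\le\ln n$. Choose $y$ with $V(y)=e^{-z}V$, and set
$$\mu=\frac{P(y)}{V(y)},\qquad s=\frac z\mu,\qquad b=\frac{2s}{(1+\nu)d}.$$
Since $A(y)\le P(y)$, Lemma 1(a) gives $\gamma-y\ge s$. It also gives $P\le e^zP(y)$. By Lemma 3,
$$(2T(\tilde k))^{1/d}\le(2n)^{1/d}\,e\,\frac{(1+\nu)d+2\ln n}{2z}\le\frac{(1+\nu)(1+O(\zeta^2))}{1+2\nu}\,t^{1/d}\le t^{1/d}.$$
Lemma 2 now gives $H\le db\le2s$ and $\sum h_i^2\le4db^2$.

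Apply (5) at depth $\gamma-y$. Since $\gamma-y-H/2\ge\nu db/2$, the exponential factor is at most $e^{-\nu^2d/8}\le n^{-3}$. By Lemma 1(a),
$$H\,P(y+H)\le2sP(y)e^{2z}=2ze^zV\le2znV.$$
Using (1) and the concavity of $1-e^{-z}$, we obtain
$$E(t)\le1-e^{-z}+2z/n^2\le(1+2/n)(1+2\nu)(1-e^{-\xi}).$$

For the lower bound, take the simplex and put
$$q=\Big\lceil\max\Big\{(d!\,t)^{1/d},\ \frac{nd}{8\ln d}\Big\}\Big\rceil.$$
The grid $(q,\dots,q)$ is balanced at level $1/q$. It has $m=d$, $H=d/q$, $T\ge t$ and $\rho mh\le8\ln m$. Since $\beta\ge1/2$, we have $\eta=O(\zeta)$. Lemmas 7 and 1(b) give
$$E^*(t)\ge(1-\eta)\big(1-e^{-(1-\eta)nd/(2q)}\big).$$
By Stirling's formula and $q\ge n$, we have $nd/(2q)\ge(1-O(\zeta^2))\min(\xi,4\ln d)$. Concavity now yields $E^*(t)\ge(1-O(\zeta))(1-d^{-4})(1-e^{-\xi})$.

(c) Put $\theta=d/\gamma$ and $b=\delta/\theta$. Then
$$P\le\int_{\bar Q}e^{\theta(\gamma-S(\bar x))}\,d\bar x\le e^d\prod_{i\le d}\min(w_i,1/\theta).$$
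Since $\lceil w_i/b\rceil/w_i\le1/w_i+\theta/\delta$, we get $T(\tilde k)\le e^d(1+1/\delta)^d$. Lemma 2 gives $H<\delta\gamma$, which proves the first claim.

In the simplex, the points of depth $\delta$ project onto a set of volume $(1-\delta)^d/d!$. Those in any one rule project onto a set of volume at most $\delta^d/d!$. This proves the second claim. ∎

**Theorem 2 (optimality for each classifier).** For every classifier and every $t\ge1$:

(a) $E(t)\le C\beta^{-2}E^\circ(t)$.

(b) If $m$ is the effective dimension at the final level of the algorithm, then
$$\Big(1-C\ln(e/\beta)\sqrt{\frac{\ln(3m/\beta)}m}\Big)E(t)\le E^*(t)\le E(t).$$

Here $m$ is at least the number of features cut by the grid, and $m=n-1$ for all sufficiently large $t$.

**Proof.** Let $k$ and $h$ be the final grid and level, so that $t<2T(k)$.

(a) Put $M=48e/\beta$ and $s=\min(mh/M,1/\rho)$. In a rule with upper corner $u$, points of depth at most $s$ have $u_n-x_n\le s$ and $S(\bar u-\bar x)\le s$. Their volume is therefore at most
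$$s\,e^{Ms/h}\prod_{i\le d}w_i\,\phi(Mw_i/h).$$
Each factor in the product is at most $h_i(M/2)^{-m_i}$. For $w_i\le h$, this follows from (1), $h_i=w_i$ and $(M/2)^{m_i}\le1+Mm_i/2$. For $w_i>h$, the factor is at most $h/M\le2h_i/M$.

By Lemma 1(c), any $t$ rules thus cover, at depth at most $s$, a volume of at most
$$2Ps(2e/M)^m\le\frac{6m}\beta\Big(\frac\beta{24}\Big)^mAs\le\frac{As}4.$$
Lemma 1(b) gives $L(s)\ge As/2$. Hence, by (4),
$$E^\circ(t)\ge\frac{\rho s}4\ge\frac{\min(1,\rho H)}{8M}.$$
On the other hand, Lemmas 4 and 1(c) give $E(t)\le\min(1,\rho H)/\beta$.

(b) We may assume $\kappa\eta\le1/8$, since otherwise the claim is trivial for large $C$. If $\rho mh\le8\ln m$, Lemmas 7 and 1(d) give
$$E(t)\le\frac1{1-\eta}\Big[\Big(\frac{1+\eta}{1-\eta}\Big)^\kappa+\eta\Big]E^*(t)=(1+O(\kappa\eta))E^*(t).$$

Suppose instead that $\rho mh>8\ln m$. The quantity $\rho mh-8\ln m$ is continuous in the level and tends to $-8\ln d<0$ as the level tends to zero. It therefore vanishes at some level $h'<h$, with effective dimension $m'\ge m$. Let $k'$ be balanced at level $h'$. By (3), $k'_i\ge k_i$ for all $i$, so $t\le2T(k')$. Lemma 7 applies to $k'$, and by (4) its depth $s_-$ satisfies $\rho s_-\ge\rho m'h'/8=\ln m'$. Lemma 1(b) now gives
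$$E^*(t)\ge(1-\eta(m'))(1-1/m')\ge1-2\eta(m).$$
Since $E(t)\le1$, the claim follows.

Finally, $T(k)>t/2$ and (3) force $h\to0$ as $t\to\infty$. So eventually $m=d$. ∎

## 6. NUMERICAL COMPARISON

Table 1 evaluates the guarantees of [5] and of Theorem 1. The entries come from the formulas and are not experimental results. The classifiers tested in [5] have five or six features after feature selection.

**Table 1: Base-10 logarithm of the number of rules guaranteed to suffice.**

| $n$ | 90% of volume, [5] | 90% of volume, Theorem 1(a) | Margin 0.01, [5] | Margin 0.01, Theorem 1(c) |
|---|---|---|---|---|
| 2 | 1.3 | 1.8 | 2.3 | 2.7 |
| 3 | 4.8 | 3.6 | 5.9 | 5.2 |
| 4 | 14.7 | 5.5 | 10.2 | 7.6 |
| 5 | 41.8 | 7.6 | 15.1 | 10.1 |
| 6 | 116.0 | 9.8 | 20.4 | 12.5 |

For $n=2$, the exponents in [5] are already optimal and its constants are better than ours. For $n=6$, the guaranteed decay improves from about $t^{-0.0087}$ to $t^{-0.2}$. These counts concern the whole region, and a particular training set may need far fewer rules.

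## 7. CONCLUSION & FUTURE DIRECTIONS

We have determined the worst-case fraction of a linear class region that $t$ disjoint rules must leave uncovered, up to a factor $1+O(\sqrt{\ln n/n})$ that is uniform in $t$. Columns over a balanced grid attain it. For each classifier with $\beta$ bounded below, they are also optimal up to a dimension-free factor, which tends to 1 as the effective dimension grows.

Several questions remain. Our upper bounds concern Algorithm 4.1, and we have not determined the exact rate of the recursion in [5]. Theorem 2 weakens when the opposite class is very small, although Theorem 1 is unaffected. The absolute constants in the error terms are large and have not been optimized. Finally, as $\delta\to0$, the two bounds in Theorem 1(c) still differ by a factor $e$ in the base.

## 8. REFERENCES

[1] A. Bemporad, C. Filippi, and F. D. Torrisi. Inner and outer approximations of polytopes using boxes. *Computational Geometry*, 27:151–178, 2004.

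[2] B. Cook and J. Calder. Rates of convergence for the continuum limit of nondominated sorting. arXiv:2006.05953, 2020.

[3] B. Fox. Discrete optimization via marginal analysis. *Management Science*, 13:210–216, 1966.

[4] T. Friedrich, F. Neumann, and C. Thyssen. Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point. arXiv:1309.3816, 2013.

[5] G. Fung, S. Sandilya, and R. B. Rao. Rule extraction from linear support vector machines. In *Proceedings of KDD'05*, Chicago, 2005.

[6] E. C. Garrido-Merchán. From black box to executable logic: Explainable reinforcement learning through Prolog expert systems. arXiv:2607.15459, 2026.

[7] A. György and T. Linder. Optimal entropy-constrained scalar quantization of a uniform source. *IEEE Transactions on Information Theory*, 46:2704–2711, 2000.

[8] P. Harremoës and F. Topsøe. Inequalities between entropy and index of coincidence derived from information diagrams. *IEEE Transactions on Information Theory*, 47:2944–2960, 2001.

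[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] M. Meyer. A volume inequality concerning sections of convex sets. *Bulletin of the London Mathematical Society*, 20:151–155, 1988.

[11] V. Misra, V. K. Goyal, and L. R. Varshney. Distributed scalar quantization for computing: High-resolution analysis and extensions. arXiv:0811.3617, 2008.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343, 1973.
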